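\documentclass[a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{a4wide}
\usepackage{mathtools}
\usepackage[parfill]{parskip}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title[Eigenvalue Clustering for PinT Preconditioners in Stokes Control]{A Short Proof of Eigenvalue Clustering for Diagonalization-Based Parallel-in-Time Preconditioners in Stokes Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short, self-contained proof of the eigenvalue estimate of Heinzelreiter and Pearson for their parallel-in-time preconditioner for distributed Stokes control. The setting is a backward Euler discretization with $n_v$ velocity unknowns per time point and a divergence matrix of full row rank. With exact Schur complements in the preconditioner, all but at most $4n_v$ eigenvalues of the preconditioned system have modulus in $[1/\sqrt{8},(1+\sqrt5)/2]$. This interval is contained in the original one, whose lower endpoint is $1/\sqrt{12}$. The proof consists of one eigenvector computation and one dimension count, and uses only the spectral theorem. It also covers symmetric positive definite approximations of the Schur complements, with the interval widened by their spectral equivalence constants.
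\end{abstract}

\maketitle

\section{Introduction}
Optimal control of a time-dependent partial differential equation couples a state equation running forward in time to an adjoint equation running backward, see e.g., \cite{Troltzsch}. After discretization, all time points enter a single indefinite linear system. For incompressible flow this system is very large, and its iterative solution depends on good preconditioners.

One way to obtain preconditioners that are parallel in time is to replace the time-stepping matrix by a circulant or a related matrix, which the fast Fourier transform (FFT) diagonalizes. Such methods have been developed for parabolic control problems in \cite{WuZhou,Bouillon,FungHon}. Heinzelreiter and Pearson \cite{HP} constructed preconditioners of this kind for Stokes and Oseen control, building on the work of Krendl, Simoncini, and Zulehner \cite{KSZ13,KSZ15} on time-periodic problems. Their main theoretical result \cite[Theorems 2 and 3]{HP} concerns the Stokes case. It states that at most $4n_v$ eigenvalues of the preconditioned matrix fall outside two intervals determined by the periodic problem, where $n_v$ is the number of velocity unknowns at one time point.

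The proof in \cite{HP}, which is the only one we know of, has two layers. Bounds for the individual Fourier blocks are quoted from \cite{KSZ15}. They are then transferred to the non-periodic system by determining the inertia of the periodic matrix and of the perturbation, applying Weyl's inequalities at each of the four interval endpoints, and intersecting the resulting index sets. A further lemma on matrix products handles inexact Schur complements.

In this work, we replace both layers by direct arguments. The periodic and the non-periodic matrix agree on every vector whose last state velocity and first adjoint velocity vanish. On these vectors a two-sided norm inequality holds, which the eigenvectors of outliers violate, and this gives the count at once. Since only moduli occur, no inertia, ordering of eigenvalues, or perturbation theorem is needed. The block bounds follow from splitting an eigenvector into a divergence-free part and a discrete gradient.

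The underlying ideas have precedents. The dimension count is the classical one behind the interlacing of singular values under perturbations of restricted rank \cite{Thompson}. Outliers are counted by modulus for indefinite Toeplitz systems in \cite{CPS}, and by low-rank interlacing for Stokes boundary control in \cite{HeidelWathen}. The splitting along the kernel of the constraint is standard in saddle-point theory and is the basis of \cite{KSZ13}. Testing with sums and differences of state and adjoint is a familiar device in robust estimates for control problems, cf.~\cite{Zulehner,KK}. Our contribution is to combine these ideas into a complete proof that quotes none of those results.

The paper is organized as follows. Section~\ref{sec:problem} states the discretized problem and the assumptions. Section~\ref{sec:precond} recalls the preconditioners and proves the estimates, first for the Fourier blocks and then for the whole system. Section~\ref{sec:conclusion} concludes.

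\section{Problem formulation}
\label{sec:problem}
On a bounded Lipschitz domain $\Omega$ in two or three dimensions, we consider the problem
\begin{align*}
\min_{v,p,u}\ \frac12\int_0^T\!\!\int_\Omega \|v-v_d\|^2+\beta\|u\|^2\,\mathrm{d}x\,\mathrm{d}t
\quad\text{s.t.}\quad
\frac{\partial v}{\partial t}-\nu\Delta v+\nabla p=u+f,\quad \nabla\cdot v=0,
\end{align*}
with initial and Dirichlet data for $v$. The control is eliminated through $u=\lambda/\beta$, where $\lambda$ is the adjoint velocity. The adjoint pressure is denoted by $\xi$.

\subsection{Discretization}
We use the discretization of \cite{HP}: mixed finite elements in space, and $n_t\ge2$ backward Euler steps of length $\tau=T/n_t$. Let $M,L\in\mathbb{R}^{n_v\times n_v}$ be the velocity mass matrix and the viscous stiffness matrix, and let $B\in\mathbb{R}^{n_p\times n_v}$ be the negative divergence matrix. Throughout, we assume only that
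\begin{equation}
\tau,\beta>0,\qquad M=M^T\succ0,\qquad L=L^T\succeq0,\qquad \operatorname{rank}B=n_p.
\label{eq:assumptions}
\end{equation}
These conditions hold for stable elements once the pressure is fixed at one node.

Set $m=n_t-1$ and $N=2m(n_v+n_p)$. A vector $x\in\mathbb{C}^N$ lists the pairs $(v^{(k)},p^{(k)})$ for $k=1,\dots,m$, followed by the pairs $(\lambda^{(k)},\xi^{(k)})$. The optimality system has the real symmetric matrix
\begin{equation}
\mathcal{A}=\begin{pmatrix}\tau I_m&E^T\\E&-\frac{\tau}{\beta}I_m\end{pmatrix}\otimes\begin{pmatrix}M&0\\0&0\end{pmatrix}
+\tau\begin{pmatrix}0&I_m\\I_m&0\end{pmatrix}\otimes\begin{pmatrix}L&B^T\\B&0\end{pmatrix},
\label{eq:A}
\end{equation}
where $E\in\mathbb{R}^{m\times m}$ is lower bidiagonal, with $1$ on the diagonal and $-1$ below it.

\subsection{Notation}
We write $\sigma(\cdot)$ for the spectrum, and count eigenvalues with multiplicity. The Euclidean norm is $\|\cdot\|$, and $\|x\|_{\mathcal{P}}^2=x^*\mathcal{P}x$ for a Hermitian positive definite $\mathcal{P}$. If $\mathcal{H}$ is Hermitian, then $\mathcal{P}^{-1}\mathcal{H}$ has real eigenvalues $\mu_k$ and a $\mathcal{P}$-orthonormal basis of eigenvectors $x_k$. For $x=\sum_k\alpha_kx_k$, this gives
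\begin{equation}
\|x\|_{\mathcal{P}}^2=\sum_k|\alpha_k|^2,\qquad
\|\mathcal{H}x\|_{\mathcal{P}^{-1}}^2=\sum_k\mu_k^2|\alpha_k|^2.
\label{eq:expansion}
\end{equation}

\section{Preconditioners for the Stokes control problem}
\label{sec:precond}
The constructions in this section are those of \cite{HP,KSZ15}. We recall them with the identities needed to verify them.

\subsection{Block diagonalization with FFT}
Let $\mathcal{P}_C$ be the matrix \eqref{eq:A} with $E$ replaced by the circulant $C=E-e_1e_m^T$. The only possibly nonzero blocks of $(\mathcal{A}-\mathcal{P}_C)x$ are $Mv^{(m)}$ and $M\lambda^{(1)}$. Hence,
\begin{equation}
\mathcal{A}x=\mathcal{P}_Cx\quad\text{on}\quad
\mathcal{V}=\{x\in\mathbb{C}^N\mid v^{(m)}=\lambda^{(1)}=0\},\qquad \operatorname{codim}\mathcal{V}=2n_v.
\label{eq:V}
\end{equation}

The eigenvalues of $C$ are $d_j=1-e^{-2\pi i(j-1)/m}$ for $j=1,\dots,m$, so that $\re d_j\ge0$. Let $\mathcal{F}$ be the unitary matrix that applies the discrete Fourier transform in time and then groups the unknowns by frequency, in the order $(v,\lambda,p,\xi)$. Then $\mathcal{P}_C=\mathcal{F}^*\diag(G_1,\dots,G_m)\mathcal{F}$, with
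\begin{align*}
G_j=\begin{pmatrix}
\tau M&d_j^*M+\tau L&0&\tau B^T\\
d_jM+\tau L&-\frac{\tau}{\beta}M&\tau B^T&0\\
0&\tau B&0&0\\
\tau B&0&0&0
\end{pmatrix}.
\end{align*}

\subsection{Preconditioning the subsystem}
Define
\begin{align*}
\gamma_j=\left(\frac1\beta+\frac{(\im d_j)^2}{\tau^2}\right)^{-1/2},\qquad
H_j=\gamma_j\left(\frac{\re d_j}{\tau}M+L\right)\succeq0,\qquad
R_j=\sqrt\tau\begin{pmatrix}1&-i\im d_j/\tau\\0&1/\gamma_j\end{pmatrix}.
\end{align*}
Multiplying out gives
\begin{align*}
R_j^*\begin{pmatrix}1&0\\0&-1\end{pmatrix}R_j=\begin{pmatrix}\tau&-i\im d_j\\i\im d_j&-\tau/\beta\end{pmatrix},\qquad
\gamma_jR_j^*\begin{pmatrix}0&1\\1&0\end{pmatrix}R_j=\begin{pmatrix}0&\tau\\\tau&0\end{pmatrix}.
\end{align*}
With $T_j=\diag(R_j\otimes I_{n_v},\gamma_jR_j\otimes I_{n_p})$, it follows that%
\footnote{In the notation of \cite{HP}, $T_j=T_j^{(r)}$, $T_j^*=T_j^{(l)}$, and $H_j=c_{j,1}M+c_{j,2}L$. The term $d_{j,c}$ in the printed formula for $c_{j,1}$ should be squared.}
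\begin{align*}
G_j=T_j^*Z_jT_j,\qquad
Z_j=\begin{pmatrix}M&H_j&0&B^T\\H_j&-M&B^T&0\\0&B&0&0\\B&0&0&0\end{pmatrix}.
\end{align*}
The preconditioner for $Z_j$ is
\begin{align*}
\widehat{P}_j=\diag(W_j,W_j,S_j,S_j),\qquad W_j=M+H_j,\qquad S_j=BW_j^{-1}B^T,
\end{align*}
which is symmetric positive definite by \eqref{eq:assumptions}.

\begin{lemma}
\label{lem:block}
Under \eqref{eq:assumptions}, every eigenvalue $\mu$ of $\widehat{P}_j^{-1}Z_j$ satisfies $1/\sqrt8\le|\mu|\le(1+\sqrt5)/2$.
\end{lemma}

\begin{proof}
We drop the index $j$. Passing to $\widehat{P}^{-1/2}Z\widehat{P}^{-1/2}$ replaces $M$, $H$, and $B$ by $W^{-1/2}MW^{-1/2}$, $W^{-1/2}HW^{-1/2}$, and $S^{-1/2}BW^{-1/2}$. We may therefore assume $M+H=I$, $BB^T=I$, and $\widehat{P}=I$. Set
\begin{align*}
\Phi=\begin{pmatrix}M&H\\H&-M\end{pmatrix},\qquad
\Psi=\begin{pmatrix}0&B\\B&0\end{pmatrix},\qquad
J=\begin{pmatrix}I&I\\I&-I\end{pmatrix},
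\end{align*}
so that $\Psi\Psi^T=I$ and $\|J\|=\sqrt2$. The positive semi-definite matrices $M$ and $H=I-M$ commute, so $\Phi^2=I_2\otimes(M^2+H^2)\preceq I$. Moreover, $J\Phi-I$ is skew-symmetric. Thus, for all real $w$,
\begin{equation}
\|\Phi w\|\le\|w\|,\qquad w^TJ\Phi w=\|w\|^2.
\label{eq:Phi}
\end{equation}

Let $(w,q)$ be a real eigenvector of $Z$, i.e., $\Phi w+\Psi^Tq=\mu w$ and $\Psi w=\mu q$. Here $w\ne0$, because $\Psi^T$ is injective. With $r=\Psi^Tq$ and $z=w-\mu r$, we have
\begin{align*}
w=z+\mu r,\qquad \Phi w=\mu z+(\mu^2-1)r,\qquad \Psi z=0.
\end{align*}
Since $J$ preserves $\ker\Psi=\ker B\times\ker B$, both $z$ and $Jz$ are orthogonal to $r$. Writing $t=|\mu|$, we obtain
\begin{equation}
\|w\|^2=\|z\|^2+t^2\|r\|^2,\qquad \|\Phi w\|^2=t^2\|z\|^2+(1-t^2)^2\|r\|^2.
\label{eq:norms}
\end{equation}
If $t>(1+\sqrt5)/2$, then $t>1$ and $t^2-1>t$, so $\|\Phi w\|>\|w\|$, contrary to \eqref{eq:Phi}. For the lower bound we may assume $t\le1$. Then \eqref{eq:Phi} and \eqref{eq:norms} give
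\begin{align*}
\|w\|^2=w^TJ\Phi w&=\mu\left(z^TJz-(1-t^2)\,r^TJr\right)\\
&\le\sqrt2\,t\left(\|z\|^2+(1-t^2)\|r\|^2\right)\\
&=\sqrt2\,t\left((1-t^2)\|w\|^2+\|\Phi w\|^2\right)\le\sqrt8\,t\,\|w\|^2.\qedhere
\end{align*}
\end{proof}

The lemma implies the interval $[1/\sqrt{12},(1+\sqrt5)/2]$ that \cite{HP} takes from \cite{KSZ15}. Keeping the factor $1-t^2$ in the last step yields $t(2-t^2)\ge1/\sqrt2$ for $t\le 1$, and hence $t>0.38$. This is the cubic of \cite[Theorem 1]{KSZ13} with $\|a\|=\beta=1$ and $\alpha=1/\sqrt2$ in the notation used there, so the better constant is also within reach of that general theory.

\subsection{Linear preconditioner}
With the invertible matrix $\mathcal{U}=\diag(T_1,\dots,T_m)\mathcal{F}$, we have
\begin{equation}
\mathcal{P}_C=\mathcal{U}^*\diag(Z_1,\dots,Z_m)\,\mathcal{U},\qquad
\widehat{\mathcal{P}}_C:=\mathcal{U}^*\diag(\widehat{P}_1,\dots,\widehat{P}_m)\,\mathcal{U}.
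\label{eq:PC}
\end{equation}
The Hermitian positive definite matrix $\widehat{\mathcal{P}}_C$ is the preconditioner applied by \cite[Algorithm 1]{HP} with the blocks $\widehat{P}_j$. The following theorem contains \cite[Theorem 2]{HP}.

\begin{theorem}
\label{thm:exact}
Assume \eqref{eq:assumptions}, and let $0<\hat a\le\hat b$ be any numbers with $|\sigma(\widehat{P}_j^{-1}Z_j)|\subseteq[\hat a,\hat b]$ for all $j$. Then $\widehat{\mathcal{P}}_C^{-1}\mathcal{A}$ has at most $2n_v$ eigenvalues of modulus less than $\hat a$, and at most $2n_v$ of modulus greater than $\hat b$. In particular,
\begin{align*}
\#\left\{\mu\in\sigma\big(\widehat{\mathcal{P}}_C^{-1}\mathcal{A}\big)\;\middle|\;|\mu|\in[\hat a,\hat b]\right\}\ge2(n_t-1)(n_v+n_p)-4n_v.
\end{align*}
By Lemma~\ref{lem:block}, one may always take $\hat a=1/\sqrt8$ and $\hat b=(1+\sqrt5)/2$.
\end{theorem}

\begin{proof}
Write $\mathcal{P}=\widehat{\mathcal{P}}_C$. By \eqref{eq:PC}, the matrix $\mathcal{P}^{-1}\mathcal{P}_C$ is similar to $\diag(\widehat{P}_j^{-1}Z_j)$, so \eqref{eq:expansion} gives
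\begin{equation}
\hat a\|x\|_{\mathcal{P}}\le\|\mathcal{P}_Cx\|_{\mathcal{P}^{-1}}\le\hat b\|x\|_{\mathcal{P}}\quad\text{for all }x.
\label{eq:twosided}
\end{equation}
Let $\mathcal{X}$ be the span of the eigenvectors of $\mathcal{P}^{-1}\mathcal{A}$ with $|\mu|<\hat a$. By \eqref{eq:expansion}, every nonzero $x\in\mathcal{X}$ has $\|\mathcal{A}x\|_{\mathcal{P}^{-1}}<\hat a\|x\|_{\mathcal{P}}$, and hence $\mathcal{A}x\ne\mathcal{P}_Cx$. By \eqref{eq:V}, this means $\mathcal{X}\cap\mathcal{V}=\{0\}$, so $\dim\mathcal{X}\le2n_v$. The eigenvectors with $|\mu|>\hat b$ are treated in the same way, using the right inequality in \eqref{eq:twosided}.
\end{proof}

In computations, $S_j$ is replaced by a symmetric positive definite matrix $\widehat{S}_j$. The choice in \cite{HP} is the commutator approximation
\begin{align*}
\widehat{S}_j^{-1}=\left(1+\gamma_j\re d_j/\tau\right)K_p^{-1}+\nu\gamma_jM_p^{-1},
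\end{align*}
where $K_p$ and $M_p$ are the pressure stiffness and mass matrices. Let $\widetilde{\mathcal{P}}_C$ be defined as in \eqref{eq:PC}, with the blocks $\widetilde{P}_j=\diag(W_j,W_j,\widehat{S}_j,\widehat{S}_j)$. A change of norms now gives \cite[Theorem 3]{HP}.

\begin{theorem}
\label{thm:inexact}
In the setting of Theorem~\ref{thm:exact}, let the $\widehat{S}_j$ be symmetric positive definite with $\sigma(\widehat{S}_j^{-1}S_j)\subseteq[c,d]$ for all $j$, where $0<c\le1\le d$. Then
\begin{align*}
\#\left\{\mu\in\sigma\big(\widetilde{\mathcal{P}}_C^{-1}\mathcal{A}\big)\;\middle|\;|\mu|\in[c\hat a,d\hat b]\right\}\ge2(n_t-1)(n_v+n_p)-4n_v.
\end{align*}
\end{theorem}

\begin{proof}
We have $c\widetilde{\mathcal{P}}_C\preceq\widehat{\mathcal{P}}_C\preceq d\widetilde{\mathcal{P}}_C$, and therefore $c\widehat{\mathcal{P}}_C^{-1}\preceq\widetilde{\mathcal{P}}_C^{-1}\preceq d\widehat{\mathcal{P}}_C^{-1}$. Consequently, \eqref{eq:twosided} holds for $\mathcal{P}=\widetilde{\mathcal{P}}_C$ with the constants $c\hat a$ and $d\hat b$. The rest of the preceding proof is unchanged.
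\end{proof}

The condition $c\le1\le d$ is implicit in \cite{HP}, where $[c,d]$ is used as an enclosure of the spectrum of $\widetilde{P}_j^{-1}\widehat{P}_j$. That spectrum contains $1$, since the two preconditioners share their velocity blocks. As in \cite{HP}, the constants $c$ and $d$ are inputs to the theorem, and we do not estimate them.

This completes the proof of the main result. Two further facts from \cite{HP}, which were not needed above, can be recovered as follows.

\emph{The unit eigenvalue.} By Lemma~\ref{lem:block} and \eqref{eq:PC}, the matrix $\mathcal{P}_C$ is invertible. By \eqref{eq:V}, $\mathcal{P}_C^{-1}\mathcal{A}$ is the identity on $\mathcal{V}$, so it has the eigenvalue $1$ at least $N-2n_v$ times. This is \cite[Theorem 1]{HP} for the Stokes problem.

\emph{The two signs.} Let $\mathcal{P}$ and $[a,b]$ be the preconditioner and the interval of either theorem. The proof in \cite{HP} also shows that each of $[a,b]$ and $[-b,-a]$ contains at least $N/2-2n_v$ eigenvalues of $\mathcal{P}^{-1}\mathcal{A}$. To see this here, note that the map $(y_1,y_2,y_3,y_4)\mapsto(y_2,-y_1,y_4,-y_3)$ anticommutes with $Z_j$ and commutes with $\widehat{P}_j$ and $\widetilde{P}_j$. Hence, half of the eigenvalues of $\mathcal{P}^{-1}\mathcal{P}_C$ lie in $[a,b]$ and half in $[-b,-a]$. Furthermore, $x^*\mathcal{A}x=x^*\mathcal{P}_Cx$ whenever $v^{(m)}=0$. It follows that $x^*\mathcal{A}x\ge a\|x\|_{\mathcal{P}}^2$ on a subspace of codimension at most $N/2+n_v$, and that $x^*\mathcal{A}x\le b\|x\|_{\mathcal{P}}^2$ on a subspace of codimension $n_v$. These subspaces meet the spans of the eigenvectors of $\mathcal{P}^{-1}\mathcal{A}$ with $\mu<a$ and with $\mu>b$, respectively, only in $0$. At least $N/2-2n_v$ eigenvalues thus remain in $[a,b]$. The same reasoning for $-\mathcal{A}$ and $-\mathcal{P}_C$ treats $[-b,-a]$.

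\section{Conclusion}
\label{sec:conclusion}
Under the assumptions \eqref{eq:assumptions}, we have derived the clustering theorems of \cite{HP} from the spectral theorem alone, including the bounds for the Fourier blocks. The proof also explains the number $4n_v$. A linear combination of eigenvectors belonging to small outliers is determined by the two end values $v^{(m)}$ and $\lambda^{(1)}$, and the same is true for large outliers.

As in \cite{HP}, the estimates limit the number of outliers and do not bound their size. Lemma~\ref{lem:block} uses the symmetry of $L$, so an extension to the Oseen problem would require new block bounds for a Hermitian positive definite preconditioner. Given such bounds, the dimension count would apply without change.

\end{document}
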